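# Approximate Matrix Multiplication without Concatenation: Optimal Communication for Every Pair of Spectra, with Applications in CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches of the Frequent Directions family approximate $A^TB$ with $\ell$ rows and spectral error proportional to $1/\ell$, but they must read matching rows of $A$ and $B$ together. Sketches computed separately must be larger by a factor of order $\ell$. We determine what the faster rate costs when two parties hold the two matrices. After one simultaneous exchange of $O(\ell^2)$ bits, each party can form its own sketch of $2\ell$ rows, and the product of the sketches has error $O(\|A\|_F\|B\|_F/\ell)$. The exchange does not depend on any dimension, and it is no longer than what a single inner product requires.

More generally, let $\sigma_s$ and $\tau_t$ be the singular values of $A$ and $B$. Finding the product in the parties' singular bases with error of order $\delta$ takes
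$$\Theta\Big(\sum_{\sigma_s\tau_t\ge\delta}(\sigma_s\tau_t/\delta)^2\Big)$$
bits. The lower bound holds for every pair of spectra and any number of rounds. We also obtain sketches with the optimal number of rows for all pairwise products of many matrices, a two-pass algorithm for entries arriving in any order, and a dimension-free protocol for Canonical Correlation Analysis (CCA).

## 1 Introduction

Data about the same $n$ objects are often collected in different places. A laboratory may record gene expression for a group of patients while a hospital records their clinical measurements. The two views form matrices $A\in\mathbb R^{n\times m_1}$ and $B\in\mathbb R^{n\times m_2}$, and methods such as partial least squares and CCA start from $A^TB$. Approximate matrix multiplication (AMM) replaces the views by short matrices $C$ and $D$ with $C^TD\approx A^TB$. We write $m=m_1+m_2$ and compare methods at spectral error $\|A\|_F\|B\|_F/\ell$.

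One family of methods compresses each matrix on its own. It includes random projection [Sarlós, 2006; Cohen *et al.*, 2016] and coordinated sampling [Daliri *et al.*, 2025], which use about $\ell^2$ rows. An argument of Clarkson and Woodruff (2009) shows that separate sketches must have $\Omega(m\ell^2)$ bits.

A second family compresses the matrices jointly. Ye, Luo and Zhang (2016) introduced it with FD-AMM, which runs Frequent Directions (FD) [Liberty, 2013; Ghashami *et al.*, 2016] on the concatenation $[A\ B]$. Co-occurring directions (COD) refines their error bound [Mroueh *et al.*, 2017; Luo *et al.*, 2021]. These methods need only $O(\ell)$ rows, which is optimal. To use them across two sites, however, one site has to ship its data to the other.

Several related two-party problems are understood. One inner product of unit vectors, to error $1/\ell$, takes $\Theta(\ell^2)$ bits by the gap-Hamming theorem [Chakrabarti and Regev, 2012]. Hadar *et al.* (2019) proved a sharp statistical counterpart. Rahmani *et al.* (2024) treated cross-covariance estimation with bounds in terms of the dimensions. That setting corresponds to flat spectra, for which we claim no novelty. Woodruff and Zhang (2018) studied entrywise statistics of products, and Ordentlich and Polyanskiy (2024) studied separate quantization in the Frobenius norm. The standard technique of distributed PCA [Kannan *et al.*, 2014; Boutsidis *et al.*, 2016] can be adapted to AMM: project to $O(\ell^2)$ rows and exchange the Gram matrices of those rows. This gives short sketches at a cost of $O(\ell^4)$ numbers.

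In this paper we find the price of doing without concatenation, up to constant factors. In the worst case it is $\Theta(\ell^2)$ bits. For $\ell\le m$ this is at most the order of the size of the answer, so holding the matrices apart costs only a constant factor. Our main result, Theorem 4, gives the cost for *every* pair of spectra, with no logarithmic gap. For $k$ matrices the approach even improves on concatenation at a single site, reducing the number of rows from $k\ell$ to the optimal $O(\sqrt k\,\ell)$.

We then apply the result to CCA [Hotelling, 1936]. Two sites can approximate all regularized canonical correlations, with corresponding weight vectors, at a cost that depends only on the accuracy and the two effective dimensions.

Section 2 fixes the model and quotes two tools. Section 3 gives the algorithms and theorems, and Section 4 compares them with the baselines. The longer proofs are in the appendix.

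## 2 Notation and Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. The matrices $A$ and $B$ are nonzero, with singular value decompositions
$$A=U\Sigma_AP^T=\sum_{s\le r_1}\sigma_su_sp_s^T,\qquad B=V\Sigma_BQ^T=\sum_{t\le r_2}\tau_tv_tq_t^T,$$
where the singular values are nonincreasing. If an algorithm asks for more singular vectors than exist, we pad with zero rows and columns and allow zero singular values. Let $A_{>i}=\sum_{s>i}\sigma_su_sp_s^T$, and define $B_{>i}$ likewise. Note that $\|A_{>i}\|_2^2\le\|A\|_F^2/(i+1)$.

The *core* of the product is $M=\Sigma_AU^TV\Sigma_B$. In the factorization $A^TB=PMQ^T$, only the core depends on both matrices.

**Definition 2.1.** *In a protocol, Alice knows $A$ and Bob knows $B$. They see the same random coins and exchange bits, each a measurable function of what its sender knows. The cost is the worst-case total number of bits. A matrix is published if the messages and coins determine it.*

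**Definition 2.2.** *For $\lambda\ge0$ let $\bar A=A(A^TA+\lambda I)^{-1/2}$, with a pseudo-inverse when $\lambda=0$, and define $\bar B$ likewise. The canonical correlations $\pi_1\ge\pi_2\ge\cdots$ are the singular values of $\bar A^T\bar B$. The effective dimensions are $d_A=\|\bar A\|_F^2$ and $d_B=\|\bar B\|_F^2$.*

Besides textbook facts on Gaussian concentration and entropy, we use two published results.

**Theorem 1.** *[Latała, 2005] If $Z$ has independent centered entries, then*
$$\mathbb E\|Z\|_2\le K\Big[\max_s\Big(\sum_t\mathbb EZ_{st}^2\Big)^{1/2}+\max_t\Big(\sum_s\mathbb EZ_{st}^2\Big)^{1/2}+\Big(\sum_{s,t}\mathbb EZ_{st}^4\Big)^{1/4}\Big].$$

**Theorem 2.** *[Cohen et al., 2016] Let $h\ge1$ and $\gamma,\beta\in(0,1/2)$, and put $\nu_h(F)=(\|F\|_2^2+\|F\|_F^2/h)^{1/2}$. Let $S$ have $r\ge K(h+\ln(1/\beta))/\gamma^2$ rows and independent $N(0,1/r)$ entries. For fixed $F$ and $G$, with probability at least $1-\beta$,*
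$$\|(SF)^TSG-F^TG\|_2\le\gamma\,\nu_h(F)\,\nu_h(G).$$

## 3 Methodology

Our building block is the sign sketch of Charikar (2002) with its usual linear decoder, as used for instance by Zandieh *et al.* (2025). We call it a *digest*. Every digest uses fresh coins.

**Algorithm 1** Digest of length $L$ of a unit vector $u\in\mathbb R^n$

1. Draw $g_1,\dots,g_L\sim N(0,I_n)$ from the shared coins.
2. The sender transmits the bits $b_i=\operatorname{sign}(g_i^Tu)$.
3. The receiver forms $\hat u=\sqrt{\pi/2}\;L^{-1}\sum_ib_ig_i$.

A digest lets the receiver estimate the inner product of $u$ with each of its own unit vectors, with variance $O(1/L)$. Hadar and Shayevitz (2019) similarly used one message to estimate several correlations.

### 3.1 Split-AMM

Two choices drive the algorithm. First, each singular vector gets a digest whose length is proportional to its squared singular value. Second, the core is split along its diagonal: Bob estimates the entries with $s\le t$, and Alice estimates the others. Together these choices bound the noise in every row and every column of the core.

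**Algorithm 2** Split-AMM with sketch size $\ell$

1. Each party computes the SVD of its matrix.
2. For $s\le\ell$, Alice sends a digest of $u_s$ of length $L_s=1+\lfloor\ell^2\sigma_s^2/\|A\|_F^2\rfloor$.
3. At the same time, for $t\le\ell$, Bob sends a digest of $v_t$ of length $L'_t=1+\lfloor\ell^2\tau_t^2/\|B\|_F^2\rfloor$.
4. For $i\le\ell$, Alice sets rows $i$ and $\ell+i$ of $C$ to $\sigma_ip_i^T$ and $\hat v_i^TA_{>i}$.
5. For $i\le\ell$, Bob sets rows $i$ and $\ell+i$ of $D$ to $\hat u_i^TB_{>i-1}$ and $\tau_iq_i^T$.

**Theorem 3.** *In Split-AMM each party sends one message of at most $2\ell(\ell+1)$ bits. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\|A^TB-C^TD\|_2\le K\sqrt{\ln(2/\beta)}\;\|A\|_F\|B\|_F/\ell .$$

Apart from the local SVDs, the computation takes $O(n\ell^2+nm\ell)$ operations.

### 3.2 The Cost for Every Pair of Spectra

Fix positive nonincreasing sequences $\sigma_1,\dots,\sigma_{r_1}$ and $\tau_1,\dots,\tau_{r_2}$, known to both parties. For $\delta>0$ define
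$$\Phi(\delta)=\sum_{(s,t):\ \sigma_s\tau_t\ge\delta}\Big(\frac{\sigma_s\tau_t}{\delta}\Big)^2 .$$

**Theorem 4.** *There are absolute constants $K,c>0$ such that the following hold for all $\sigma,\tau,\delta$.*

*(i) There is a protocol with two simultaneous rounds and at most $K\Phi(\delta)$ bits that, for all $A,B$ with these singular values, publishes $\hat M$ such that with probability at least $0.9$,*
$$\|A^TB-P\hat MQ^T\|_2=\|M-\hat M\|_2\le K\delta .$$

*(ii) Let $n\ge r_1+r_2+K\Phi(\delta)$. Suppose that for all inputs $A=U\Sigma_A$ and $B=V\Sigma_B$, a protocol lets Bob find $A^TB=M$ within spectral error $c\delta$ with probability at least $2/3$. Then it uses at least $c\,\Phi(\delta)$ bits, however many rounds it has.*

For example, take sufficiently long sequences $\sigma_s=\tau_s=s^{-\alpha}$ with $\alpha>0$ fixed. As $\delta\to0$, the cost is $\Theta(\delta^{-2})$ for $\alpha>1/2$. It is $\Theta(\delta^{-2}\log^2(1/\delta))$ for $\alpha=1/2$, and $\Theta(\delta^{-1/\alpha}\log(1/\delta))$ for $\alpha<1/2$.

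The next statement assumes no knowledge of the spectra and includes the cost of writing down the answer.

**Corollary 5.** *Let $m_1=m_2$, $\varepsilon\le c$ and $n\ge K/\varepsilon^2$, and suppose $\|A\|_F,\|B\|_F\le1$. Publishing $A^TB$ within spectral error $\varepsilon$, with probability at least $2/3$, takes*
$$\Theta(m/\varepsilon+1/\varepsilon^2)$$
*bits. If neither party sees the other's message, it takes $\Omega(m/\varepsilon^2)$ bits.*

The last sentence is essentially due to Clarkson and Woodruff (2009) and is included for comparison.

### 3.3 Many Matrices and Unordered Streams

Suppose that $k$ parties hold $A_1,\dots,A_k$ and want every product $A_i^TA_j$ within $\varepsilon\|A_i\|_F\|A_j\|_F$. The guarantee of FD on the normalized concatenation calls for $k/\varepsilon$ rows. Random projection uses $O(\varepsilon^{-2}\log k)$ rows. The optimum can be polynomially smaller than both.

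**Theorem 6.** *Let $k\ge2$ and $\varepsilon\le1/(2\sqrt k\log_2k)$. After one simultaneous broadcast of $O(\varepsilon^{-2}\log k)$ bits per party, party $i$ can form matrices $C_i,D_i$ with $O(\sqrt k/\varepsilon)$ rows such that, with probability at least $0.9$,*
$$\|A_i^TA_j-C_i^TD_j\|_2\le\varepsilon\|A_i\|_F\|A_j\|_F\quad\text{for all }i,j.$$
*There are inputs for which any such matrices have $\Omega(\sqrt k/\varepsilon)$ rows, even if they are computed at one site.*

A linear variant of the method applies to streams in which the entries of $A$ and $B$ receive additive updates in any order. One pass needs $\Omega(m\ell^2)$ bits in this model [Clarkson and Woodruff, 2009].

**Theorem 7.** *Let $\ell\ge2$. Two passes over such a stream suffice to find a matrix of rank $O(\ell)$ within spectral distance $K\|A\|_F\|B\|_F/\ell$ of $A^TB$, with probability at least $0.9$. The algorithm stores $O(m\ell+\ell^2\log^3\ell)$ linear measurements, not counting its random matrices.*

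### 3.4 CCA across Two Sites

Each site can whiten its own view, so CCA reduces to the product $\bar A^T\bar B$.

**Corollary 8.** *Let $d_A,d_B\ge1$ and $\varepsilon\in(0,1)$. With $O(d_Ad_B/\varepsilon^2)$ bits, the following holds with probability at least $0.9$. Both parties learn every $\pi_i$ within $\varepsilon$. Alice obtains vectors $x_i$ orthonormal with respect to $A^TA+\lambda I$, Bob obtains vectors $y_i$ orthonormal with respect to $B^TB+\lambda I$, and*
$$|x_i^TA^TBy_i-\pi_i|\le2\varepsilon,\qquad |x_i^TA^TBy_j|\le\varepsilon\quad(i\ne j).$$

*Proof.* Let $P,Q,M$ refer to $\bar A$ and $\bar B$, whose singular values are at most $1$. Each party rounds its singular values down to multiples of $\delta=c\varepsilon$. This changes $M$ by at most $2\delta$. At most $d_A/\delta^2$ of Alice's values remain nonzero, so she can send their multiplicities in unary with $O(d_A/\delta^2)$ bits. Bob does the same.

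For the rounded spectra, $\Phi(\delta)\le d_Ad_B/\delta^2$. Theorem 4(i), followed by padding with zeros, gives a public $\hat M=\sum_i\mu_i\hat p_i\hat q_i^T$ with $\|\hat M-M\|_2\le\varepsilon$. Weyl's inequality gives $|\mu_i-\pi_i|\le\varepsilon$. Set
$$x_i=(A^TA+\lambda I)^{-1/2}P\hat p_i,\qquad y_i=(B^TB+\lambda I)^{-1/2}Q\hat q_i.$$
Then $x_i^TA^TBy_j=\hat p_i^TM\hat q_j$, which is within $\varepsilon$ of $\hat p_i^T\hat M\hat q_j$. □

The messages depend only on $AA^T$ and $BB^T$, so the corollary also covers kernel CCA. Applied to the whitened spectra, Theorem 4 gives the optimal cost of computing the core of $\bar A^T\bar B$ for each pair of kernel spectra.

## 4 Comparison with Baselines

We compare guarantees and report no experiments. The target error in the table is $O(\|A\|_F\|B\|_F/\ell)$.

| Method | Rows per sketch | Communication to form the sketches |
|---|---|---|
| FD-AMM with balanced norms, or COD | $O(\ell)$ | one whole matrix |
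| Random projection | $O(\ell^2)$ | none |
| Projection, then exchange of Gram matrices | $O(\ell)$ | $O(\ell^4)$ numbers |
| Algorithm 2 with all digests of length $\ell^2$ | $2\ell$ | $O(\ell^3)$ bits |
| Split-AMM | $2\ell$ | $O(\ell^2)$ bits |

For CCA, projecting the whitened views, in the spirit of Avron *et al.* (2014), uses $O((d_A+d_B)/\varepsilon^2)$ rows. Sending one projected view multiplies this by its number of columns, and sending its Gram matrix squares it. Corollary 8 avoids both losses.

## 5 Conclusions

The $1/\ell$ rate that Ye, Luo and Zhang obtained by concatenation remains available when the matrices are held apart. Its price is $\Phi(\delta)$ bits, up to constant factors in cost and error, and more than two rounds do not reduce it. Unlike FD-AMM, our methods are randomized and use shared coins. We have not optimized the constants, and we do not know whether the logarithms in Theorem 7 are needed.

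## Appendix A: Proofs of Theorem 3 and Theorem 4(i)

**Lemma 9.** *After enlarging the probability space, the output of Algorithm 1 satisfies*
$$\hat u-u=L^{-1/2}\big(\sqrt{\pi/2}\,z+\zeta u\big),$$
*where $z\sim N(0,I_n)$ and $\mathbb E\exp(\zeta^2/K)\le2$.*

*Proof.* Take an independent $\xi\sim N(0,1)$ and put
$$z=\xi u+L^{-1/2}\sum_ib_i(I-uu^T)g_i,\qquad \zeta=\sqrt{\pi/2}\Big[L^{-1/2}\sum_i\big(|g_i^Tu|-\sqrt{2/\pi}\big)-\xi\Big].$$
The identity follows by substitution. The vector $(I-uu^T)g_i$ is symmetric and independent of $b_i$, so $z$ is standard Gaussian. The variable $\zeta$ is a sum of independent centered subgaussian terms whose squared subgaussian norms have a bounded sum. □

A set $\mathcal E$ of index pairs is a *staircase* if $(s,t)\in\mathcal E$ implies $(s',t')\in\mathcal E$ for all $s'\le s$ and $t'\le t$. Its *height* is $h=\max\{s:(s,s)\in\mathcal E\}$. It contains $\{1,\dots,h\}^2$, and each of its pairs has $\min(s,t)\le h$.

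Let $M_{\mathcal E}$ agree with $M$ on $\mathcal E$ and vanish elsewhere. Given digests of $u_s$ and $v_t$ of lengths $L_s$ and $L'_t$ for $s,t\le h$, let $\tilde M$ vanish outside $\mathcal E$, and on $\mathcal E$ put
$$\tilde M_{st}=\sigma_s\tau_t\,\hat u_s^Tv_t\quad(s\le t),\qquad \tilde M_{st}=\sigma_s\tau_t\,u_s^T\hat v_t\quad(s>t).$$

**Lemma 10.** *Suppose that for all $s,t\le h$,*
$$\delta^2L_s\ge\sigma_s^2\sum_{t':(s,t')\in\mathcal E}\tau_{t'}^2,\qquad \delta^2L'_t\ge\tau_t^2\sum_{s':(s',t)\in\mathcal E}\sigma_{s'}^2 .$$
*Then $\|\tilde M-M_{\mathcal E}\|_2\le K\delta\sqrt{\ln(2/\beta)}$ with probability at least $1-\beta$.*

*Proof.* We bound the error on $\mathcal E^+=\{(s,t)\in\mathcal E:s\le t\}$. The other part is handled by exchanging the parties, and a union bound combines the two.

Put $T_s=\sum_{t:(s,t)\in\mathcal E}\tau_t^2$. Let $a_{st}=\sigma_s^2\tau_t^2/L_s$ on $\mathcal E^+$ and $a_{st}=0$ elsewhere. By assumption, $a_{st}\le\delta^2\tau_t^2/T_s$. We claim that
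$$\sum_ta_{st}\le\delta^2,\qquad\sum_sa_{st}\le\delta^2,\qquad\sum_s\max_ta_{st}\le\delta^2,\qquad\sum_{s,t}a_{st}^2\le\delta^4.\tag{1}$$
The first bound follows from the definition of $T_s$. For the second, $(s,t)\in\mathcal E$ gives $T_s\ge t\tau_t^2$, so $a_{st}\le\delta^2/t$, and column $t$ of $\mathcal E^+$ has at most $t$ entries. For the third, $t\ge s$ gives $\max_ta_{st}\le\delta^2\tau_s^2/T_s$, while $T_s\ge\tau_1^2+\dots+\tau_h^2$ for every $s\le h$. The fourth follows from the first and third.

By Lemma 9, the error at $(s,t)\in\mathcal E^+$ is
$$\sqrt{\pi a_{st}/2}\;z_s^Tv_t+\sqrt{a_{st}}\;\zeta_s\,u_s^Tv_t .$$
The $z_s$ are independent and the $v_t$ are orthonormal, so the numbers $z_s^Tv_t$ are independent standard Gaussians. By (1) and Theorem 1, the matrix of first terms has expected norm at most $K\delta$. Its norm is a $\sqrt{\pi/2}\,\delta$-Lipschitz function of these Gaussians, which gives the required tail bound.

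Since $\sum_t(u_s^Tv_t)^2\le1$, the matrix of second terms has squared Frobenius norm at most $H=\sum_s\zeta_s^2\max_ta_{st}$. By (1) and convexity, $\mathbb E\exp(H/(K\delta^2))\le2$. Markov's inequality finishes the proof. □

**Proof of Theorem 3.** We have $\sum_{s\le\ell}L_s\le\ell^2+\ell$. A flag after each bit, marking whether the current digest ends, doubles the length.

Take $\mathcal E=\{(s,t):\min(s,t)\le\ell\}$ and $\delta=\|A\|_F\|B\|_F/\ell$. The hypotheses of Lemma 10 hold, and $C^TD=P\tilde MQ^T$. Finally,
$$\|M-M_{\mathcal E}\|_2=\|A_{>\ell}^TB_{>\ell}\|_2\le\delta.\qquad\square$$

For both parts of Theorem 4 we use the following notation. Let $\mathcal E_\delta=\{(s,t):\sigma_s\tau_t\ge\delta\}$. We may assume it is nonempty, since otherwise both parts are trivial. Put $w_{st}=(\sigma_s\tau_t/\delta)^2$ on $\mathcal E_\delta$ and $w_{st}=0$ elsewhere, and let
$$R_s=\sum_tw_{st},\qquad R'_t=\sum_sw_{st},\qquad\Phi=\Phi(\delta)=\sum_sR_s=\sum_tR'_t .$$
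Since $w_{st}\ge1$ on $\mathcal E_\delta$, its row $s$ has at most $R_s$ entries and its column $t$ has at most $R'_t$ entries.

**Proof of Theorem 4(i).** Round $\sigma_s$ and $\tau_t$ up to integer powers of two, $\bar\sigma_s$ and $\bar\tau_t$. The set $\mathcal E=\{(s,t):\bar\sigma_s\bar\tau_t\ge4\delta\}$ is a staircase contained in $\mathcal E_\delta$.

For each integer $j$, the pairs with $\bar\sigma_s\bar\tau_t=2^j$ form rectangular blocks that share no rows or columns. On each block, $M$ has norm at most $2^j$, because $\|U^TV\|_2\le1$. Hence
$$\|M-M_{\mathcal E}\|_2\le\sum_{j:\,2^j<4\delta}2^j\le8\delta.$$
If $\mathcal E$ is empty, publish zero.

Otherwise, in the first round the parties send digests of lengths $L_s=\lceil R_s\rceil$ and $L'_t=\lceil R'_t\rceil$, for indices up to the height of $\mathcal E$. This takes at most $4\Phi$ bits, and Lemma 10 applies.

In the second round, Bob rounds each number $\sqrt{L_s}\,\hat u_s^Tv_t$ with $(s,t)\in\mathcal E^+$ to an adjacent integer, independently and without bias. He sends the results in signed unary. Alice does the same for her part. This publishes a rounded version $\hat M$ of $\tilde M$. Given the digests, Bob's rounding errors in $\hat M$ are independent, centered and bounded by $\sqrt{a_{st}}$. So (1) and Theorem 1, applied to each party, give $\mathbb E\|\hat M-\tilde M\|_2\le K\delta$.

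By Lemma 9, the expected length of Bob's message for row $s$ is at most
$$\sum_{t:(s,t)\in\mathcal E^+}\big(K+\sqrt{L_s}\,|u_s^Tv_t|\big)\le(K+1)L_s.$$
Here we used Cauchy–Schwarz and the fact that the row has at most $L_s$ entries. The second round therefore has expected length $O(\Phi)$. Stop it if it exceeds a large constant times $\Phi$. Markov's inequality and a union bound give the claim. □

## Appendix B: Proof of Theorem 4(ii)

We run the protocol on correlated Gaussian samples. Each column of each party receives some share of the transmitted information. We show that the precision of entry $(s,t)$ is limited by the sum of two such shares, and that no allocation of $c\Phi$ bits is sufficient.

The first lemma is an infinitesimal form of an inequality of Hadar *et al.* (2019). We give a direct proof, which is related to the use of conditional covariance by Vidick (2012). Information is measured in nats.

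**Lemma 11.** *Let $x,y\sim N(0,I_d)$ be independent, and also conditionally independent given a random variable $\mathcal T$. Let $\bar x=\mathbb E[x\mid\mathcal T]$. Then*
$$\mathbb E(\bar x^Ty)^2\le2I(x;\mathcal T)+2I(y;\mathcal T).$$

*Proof.* We may assume that the right side is finite. Let $\Gamma_x,\Gamma_y$ be the conditional covariance matrices given $\mathcal T$. Gaussians maximize entropy for a given covariance, so $\mathbb E\ln\det\Gamma_x\ge-2I(x;\mathcal T)$, and likewise for $y$. By the two independence assumptions,
$$d=\mathbb E(x^Ty)^2=\mathbb E(\bar x^Ty)^2+\mathbb E\operatorname{tr}\big(\Gamma_x\,\mathbb E[yy^T\mid\mathcal T]\big)\ge\mathbb E(\bar x^Ty)^2+\mathbb E\operatorname{tr}(\Gamma_x\Gamma_y).$$
Applying $\mu\ge1+\ln\mu$ to the eigenvalues of $\Gamma_x^{1/2}\Gamma_y\Gamma_x^{1/2}$ gives
$$\operatorname{tr}(\Gamma_x\Gamma_y)\ge d+\ln\det\Gamma_x+\ln\det\Gamma_y.$$
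Combining these inequalities proves the lemma. □

**A weighted norm.** Let $\mathcal E_\delta$ have $p$ nonempty rows and $q$ nonempty columns, so $p,q\le\Phi$. On $\mathcal E_\delta$ put $N_{st}=R_s+R'_t$, which lies in $[2,2\Phi]$. Define
$$\|Z\|_w^2=\frac1\Phi\sum_{(s,t)\in\mathcal E_\delta}w_{st}N_{st}Z_{st}^2 .$$
If $E=\Sigma_AZ\Sigma_B$, then $w_{st}Z_{st}^2=E_{st}^2/\delta^2$ on $\mathcal E_\delta$. Every row and column of $E$ has Euclidean norm at most $\|E\|_2$, so $\sum_{s,t}(R_s+R'_t)E_{st}^2\le2\Phi\|E\|_2^2$. Therefore
$$\|Z\|_w\le\sqrt2\,\|\Sigma_AZ\Sigma_B\|_2/\delta.\tag{2}$$

**The input distribution.** Let $\Theta\in\mathbb R^{p\times q}$ have independent entries $\theta_{st}\sim N(0,\eta^2/N_{st})$ on $\mathcal E_\delta$ and zeros elsewhere. Then $\mathbb E\|\Theta\|_w^4\le3\eta^4$. The variances in each row and each column sum to at most $\eta^2$.

Let $h$ be the height of $\mathcal E_\delta$. A row $s\le h$ has some number $d\ge h$ of entries, each with $N_{st}\ge d$. It therefore contributes at most $1/h$ to $\sum N_{st}^{-2}$. The same holds for each column $t\le h$. These rows and columns cover $\mathcal E_\delta$, so $\sum N_{st}^{-2}\le2$. Theorem 1 now gives $\mathbb E\|\Theta\|_2\le K\eta$.

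Fix an absolute constant $\eta\le1$ for which $\Pr(\|\Theta\|_2\le1/4)\ge1/2$, and let
$$\chi=\chi(\Theta)=\min\{1,\max\{0,\,2-4\|\Theta\|_2\}\}.$$
This function is 4-Lipschitz, vanishes when $\|\Theta\|_2\ge1/2$, and has $\mathbb E\chi^2\ge1/2$.

When $\|\Theta\|_2<1$, Alice receives $X\in\mathbb R^{n'\times p}$ and Bob receives $Y\in\mathbb R^{n'\times q}$. The rows of $[X\ Y]$ are independent centered Gaussians with covariance
$$\Gamma(\Theta)=\begin{pmatrix}I&\Theta\\ \Theta^T&I\end{pmatrix}.$$

**Lemma 12.** *There is an absolute constant $c_1>0$ with the following property, for every $n'$. If a protocol on $(X,Y)$ uses at most $\Phi$ bits and Bob outputs a bounded estimate $\hat\Theta$, then*
$$\mathbb E\big[\chi^2\|\hat\Theta-\Theta\|_w^2\big]\ge c_1.$$

*Proof.* Fix $(s,t)\in\mathcal E_\delta$. Write $\theta=\theta_{st}$, $f=\hat\Theta_{st}$ and $F(\Theta)=\mathbb E[f\mid\Theta]$, and let $\partial$ denote differentiation in $\theta$. Since $f$ is bounded, $F$ is smooth on $\|\Theta\|_2<1$ and can be differentiated under the integral sign.

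*Step 1: a bound on $\partial F$.* Fix $\Theta$ with $\|\Theta\|_2\le1/2$; expectations in this step are conditional on it. As in Hadar *et al.* (2019), we move the existing correlation into shared randomness. Write
$$[X\ Y]=W+[X_0\ Y_0]/\sqrt2,$$
where $W,X_0,Y_0$ are independent, $X_0$ and $Y_0$ are standard Gaussian matrices, and $W$ has independent $N(0,\Gamma(\Theta)-I/2)$ rows. Let $x_s$ and $y_t$ denote columns of $X_0$ and $Y_0$.

Giving corresponding entries of $x_s$ and $y_t$ correlation $\rho$ has the same effect on the law of $[X\ Y]$ as adding $\rho/2$ to $\theta$. The derivative of the resulting likelihood ratio for $(X_0,Y_0)$ at $\rho=0$ is $x_s^Ty_t$. Hence
$$\partial F(\Theta)=2\,\mathbb E[f\,x_s^Ty_t]=2\,\mathbb E[(f-\theta)\,x_s^Ty_t].$$

Let $\mathcal T$ consist of $W$, the coins and the transcript. For fixed $W$ and coins, the inputs producing a given transcript form a product set. So $X_0$ and $Y_0$ are conditionally independent given $\mathcal T$. Since $f$ is a function of $(\mathcal T,Y_0)$, we may replace $x_s$ above by $\mathbb E[x_s\mid\mathcal T]$.

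Put $I_s(\Theta)=I(x_s;\mathcal T)$ and $I'_t(\Theta)=I(y_t;\mathcal T)$. Cauchy–Schwarz and Lemma 11 give
$$|\partial F(\Theta)|^2\le8\,\mathbb E[(f-\theta)^2\mid\Theta]\,\big(I_s(\Theta)+I'_t(\Theta)\big).\tag{3}$$
The variable $\mathcal T$ does not depend on the choice of $(s,t)$. The columns of $X_0$ are independent of each other, of $W$ and of the coins. Thus
$$\sum_sI_s(\Theta)\le I(X_0;\mathcal T)\le\Phi\ln2,$$
and the same bound holds for $\sum_tI'_t(\Theta)$.

*Step 2: averaging over $\Theta$.* This is the van Trees argument [Gill and Levit, 1995] with a cutoff. Define
$$I_s=\mathbb E[\chi^2I_s(\Theta)],\qquad I'_t=\mathbb E[\chi^2I'_t(\Theta)],\qquad e_{st}=\mathbb E[\chi^2(f-\theta)^2].$$
The function $\chi^2(\theta-F)$, extended by zero, is Lipschitz with compact support. Gaussian integration by parts in $\theta$ gives
$$\mathbb E\chi^2=\mathbb E[\chi^2\partial F]-2\,\mathbb E[\chi\,\partial\chi\,(\theta-F)]+\frac{N_{st}}{\eta^2}\,\mathbb E[\theta\chi^2(\theta-F)].$$
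Jensen's inequality gives $\mathbb E[\chi^2(\theta-F)^2]\le e_{st}$. Apply Cauchy–Schwarz to each term, using (3) and $|\partial\chi|\le4$:
$$\frac12\le\sqrt{e_{st}}\,\Big(\sqrt{8(I_s+I'_t)}+8+\sqrt{N_{st}}/\eta\Big).$$
Since $N_{st}\ge2$ and $\eta$ is a constant,
$$N_{st}e_{st}\ge\frac{c}{1+(I_s+I'_t)/N_{st}}\ge\frac{c}{1+I_s/R_s+I'_t/R'_t}.$$

*Step 3: summing over entries.* The numbers $w_{st}/\Phi$ form a probability distribution on $\mathcal E_\delta$. Under it, the mean of $I_s/R_s+I'_t/R'_t$ is
$$\frac1\Phi\Big(\sum_sI_s+\sum_tI'_t\Big)\le2.$$
By convexity of $x\mapsto1/(1+x)$,
$$\mathbb E\big[\chi^2\|\hat\Theta-\Theta\|_w^2\big]=\sum_{s,t}\frac{w_{st}}\Phi N_{st}e_{st}\ge c/3.\qquad\square$$

**Proof of Theorem 4(ii).** Suppose a protocol uses $b$ bits and has error $c_0\delta$ with probability at least $2/3$. Repeat it $O(\log(1/\beta))$ times. Bob selects an output within $2c_0\delta$ of more than half of the outputs, if there is one. The selected $\hat M$ has error at most $3c_0\delta$ with probability at least $1-\beta$.

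Let $n'=n-r_1-r_2$ and draw $(X,Y)$ as above. If $n'/\Phi$ is large enough in terms of $\beta$, the standard bound on the norm of a Gaussian matrix gives $\|X\|_2,\|Y\|_2\le2\sqrt{n'}$ except with probability $2\beta$.

Alice pads $X/(2\sqrt{n'})$ with zero columns to obtain $X'$ with $r_1$ columns. Bob likewise obtains $Y'$ with $r_2$ columns. They form
$$U=\begin{pmatrix}X'\\(I-X'^TX')^{1/2}\\0\end{pmatrix},\qquad V=\begin{pmatrix}Y'\\0\\(I-Y'^TY')^{1/2}\end{pmatrix}.$$
A party whose norm bound fails uses an arbitrary matrix with orthonormal columns instead. When both bounds hold, $U$ and $V$ have orthonormal columns, and the leading $p\times q$ block of $U^TV$ is $X^TY/(4n')$.

The parties run the repeated protocol on $U\Sigma_A$ and $V\Sigma_B$. Bob puts $\tilde\Theta_{st}=4\hat M_{st}/(\sigma_s\tau_t)$ on $\mathcal E_\delta$. By (2), for each $\Theta$, with probability at least $1-3\beta$,
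$$\|\tilde\Theta-X^TY/n'\|_w\le17c_0.$$
Each entry of $X^TY/n'$ has conditional mean $\theta_{st}$ and variance at most $2/n'$. Hence
$$\mathbb E\big[\|X^TY/n'-\Theta\|_w^2\mid\Theta\big]\le4\Phi/n'.$$

Bob outputs the projection $\hat\Theta$ of $\tilde\Theta$ onto the ball of radius $\kappa$ in the Euclidean norm $\|\cdot\|_w$. This projection is nonexpansive, its range has diameter $2\kappa$, and it moves $\Theta$ by
$$\max\{0,\|\Theta\|_w-\kappa\}\le\|\Theta\|_w^2/(4\kappa).$$
Comparing $\hat\Theta$ with the projection of $\Theta$ and using $\mathbb E\|\Theta\|_w^4\le3$, we obtain
$$\Big(\mathbb E\big[\chi^2\|\hat\Theta-\Theta\|_w^2\big]\Big)^{1/2}\le17c_0+2\sqrt{\Phi/n'}+2\kappa\sqrt{3\beta}+1/\kappa .$$
Choose $\kappa$ large, then $\beta$ and $c_0$ small, and then $n'/\Phi$ large. All these choices are absolute, and they make the right side smaller than $\sqrt{c_1}$. By Lemma 12, the repeated protocol must use more than $\Phi$ bits. Therefore $b\ge c\Phi$. □

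## Appendix C: Proof of Corollary 5

*Upper bound.* Let $\ell=2^J$ be a sufficiently large constant multiple of $1/\varepsilon$. Each party rounds its singular values down to multiples of $1/\ell$, which changes the product by at most $2/\ell$. At most $\ell^2$ of each party's values remain nonzero, so the multiplicities can be exchanged in unary with $O(\ell^2)$ bits. Since $\Phi(1/\ell)\le\ell^2$, Theorem 4(i) publishes the core within $K/\ell$ using $O(\ell^2)$ bits.

The core has nuclear norm at most $\|A\|_F\|B\|_F\le1$. So the singular values of $\hat M$ satisfy $\mu_i\le K/i$ for $i\le\ell$. Discard the singular triples with $i\ge\ell$, at a cost of $K/\ell$. Split the others into groups $2^j\le i<2^{j+1}$, with singular vector matrices $\hat P_j$ and $\hat Q_j$, for $0\le j<J$.

The unit ball of a $d$-dimensional normed space has a $\gamma$-net of size at most $(3/\gamma)^d$ for $\gamma\le1$. Using such nets, the parties publish $P\hat P_j$ and $Q\hat Q_j$ within spectral error $\gamma_j=(2^j/\ell)^2$. The added error is at most $\sum_j2\gamma_jK2^{-j}=O(1/\ell)$. The number of bits is
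$$O\Big(\sum_{j<J}m2^j\log(3/\gamma_j)\Big)=O(m\ell).$$

*Lower bounds.* Theorem 4(ii) with $r_1=r_2=1$ and $\sigma_1=\tau_1=1$ gives $\Omega(1/\varepsilon^2)$. For the other bounds, let $A$ be a uniformly random $r\times m_1$ sign matrix divided by $\sqrt{rm_1}$. All matrices are padded with zeros to the required size.

First take $r=\min\{m_1,\lfloor1/(4\varepsilon)\rfloor\}$ and $B=I_r/\sqrt r$. The nonzero entries of $A^TB$ have magnitude $1/(r\sqrt{m_1})$. An approximation within $\varepsilon$ thus has at most $\varepsilon^2r^2m_1\le m_1/16$ wrong signs in each nonzero column. The transcript and coins therefore predict a random entry of $A$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. Fano's inequality gives $\Omega(rm_1)$ bits. This is $\Omega(m/\varepsilon)$ unless $m_1<1/(4\varepsilon)$, and in that case the term $1/\varepsilon^2$ dominates.

For separate messages, take $r=\lfloor1/(16\varepsilon^2)\rfloor$ and $B=e_ie_1^T$. The first column of the product is row $i$ of $A$, and an approximation gets at most $\varepsilon^2rm_1\le m_1/16$ of its signs wrong. Alice's message does not depend on $i$, and Bob's message can be simulated for every $i$. The same argument shows that her message has $\Omega(rm_1)=\Omega(m/\varepsilon^2)$ bits. □

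## Appendix D: Proof of Theorem 6

We treat the leading directions separately and project the remainder at random, as Hutch++ does for traces [Meyer *et al.*, 2021]. By local rescaling, assume $\|A_i\|_F=1$. Put $\ell=\lceil K/\varepsilon\rceil$ and $h=\lceil\ell/\sqrt k\rceil$, so that $\log_2k\le h\le\ell$.

Each party broadcasts digests of its first $h$ left singular vectors, with lengths $1+\lfloor\ell^2\sigma_s^2\ln(2k)\rfloor$. Apply Lemma 10 to each ordered pair of parties, with
$$\mathcal E=\{(s,t):\min(s,t)\le h\},\qquad \delta=1/\big(\ell\sqrt{\ln(2k)}\big),\qquad \beta=1/(20k^2).$$
Its proof does not need independence between the two parties' digests, so it also covers $i=j$. With probability at least $0.95$, for all $i,j$,
$$\big\|A_i^TA_j-(A_i)_{>h}^T(A_j)_{>h}-H_i^TF_{ij}-G_{ij}^TH_j\big\|_2\le K/\ell .$$
Here the matrices are the $h$-row blocks of Algorithm 2. The matrix $H_i$ has party $i$'s rows $\sigma_sp_s^T$. Party $j$ computes $F_{ij}$ from the digests of $i$, and party $i$ computes $G_{ij}$ from the digests of $j$.

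We have $\nu_h((A_i)_{>h})^2\le2/h$. Apply Theorem 2 with $\gamma=h/(4\ell)$ and the same $\beta$. With probability at least $0.95$, one shared matrix $S$ with $O(\ell^2/h)$ rows approximates every product $(A_i)_{>h}^T(A_j)_{>h}$ within $1/\ell$.

Build $C_i$ and $D_j$ from the following corresponding blocks of rows, where $a$ ranges over $1,\dots,k$.

| Block | in $C_i$ | in $D_j$ |
|---|---|---|
| $a$ | $H_i$ if $a=i$, otherwise $0$ | $F_{aj}$ |
| $k+a$ | $G_{ia}$ | $H_j$ if $a=j$, otherwise $0$ |
| $2k+1$ | $S(A_i)_{>h}$ | $S(A_j)_{>h}$ |

Then $C_i^TD_j$ has error $O(1/\ell)$, and the number of rows is $2kh+O(\ell^2/h)=O(\sqrt k\,\ell)$.

For the lower bound, let $d=\lfloor1/(2\varepsilon\sqrt k)\rfloor\ge1$ and $r=(k-1)d$. Take $A_1=I_r/\sqrt r$ and $[A_2\ \cdots\ A_k]=I_r/\sqrt d$, with $d$ columns in each block. Every column of $\sqrt{rd}\,C_1^T[D_2\ \cdots\ D_k]$ is within $\varepsilon\sqrt{rd}\le1/2$ of the corresponding column of $I_r$. Its squared Frobenius distance from $I_r$ is thus at most $r/4$. By the Eckart–Young theorem, its rank is at least $3r/4=\Omega(\sqrt k/\varepsilon)$. □

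## Appendix E: Proof of Theorem 7

The algorithm is homogeneous in each matrix, so assume $\|A\|_F=\|B\|_F=1$. Assume also that $\ell=2^J$. We combine the one-pass low-rank formula of Clarkson and Woodruff (2009) with a telescoping sum, as in multilevel Monte Carlo [Giles, 2008].

**Lemma 13.** *Let $h\ge1$ be an integer. Let $\Omega^T$ and $\Psi$ be independent Gaussian matrices as in Theorem 2, with $K_1h$ and $K_2h$ rows for suitable constants $K_1,K_2$. With probability at least $1-1/(100h)$, the matrix $\tilde A=A\Omega(\Psi A\Omega)^\dagger\Psi A$ satisfies $\nu_h(A-\tilde A)\le K/\sqrt h$.*

*Proof.* We apply Theorem 2 three times, each with $\beta=1/(300h)$.

The matrix $F=A^T(AA^T+I/h)^{-1/2}$ has $\nu_h(F)^2\le2$. Hence $\|F^T\Omega\Omega^TF-F^TF\|_2\le1/2$, which implies
$$AA^T\preceq2A\Omega\Omega^TA^T+I/h.$$
Let $Z$ be an orthonormal basis of the range of $A\Omega$, and let $E=A-ZZ^TA$. Then $\|E\|_2^2\le1/h$ and $\|E\|_F\le1$, so $\nu_h(E)^2\le2/h$.

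We also have $\nu_h(Z)^2\le1+K_1$ and $Z^TE=0$. For large $K_2$ it follows that
$$\|(\Psi Z)^T\Psi Z-I\|_2\le1/2,\qquad \|(\Psi Z)^T\Psi E\|_2\le1/\sqrt h.$$
In particular $\Psi Z$ has full column rank, and $\tilde A=Z(\Psi Z)^\dagger\Psi A$. Thus $A-\tilde A=E-Z(\Psi Z)^\dagger\Psi E$. The last term has norm at most $2/\sqrt h$ and rank at most $K_1h$. □

For $1\le j\le J$, take $\tilde A_j$ from Lemma 13 with $h=2^j$, using matrices $\Omega_j,\Psi_j$. Put $A_j=A-\tilde A_j$, with $\tilde A_0=0$ and $\Omega_0$ empty. Define $\tilde B_j$ and $B_j$ likewise. Then
$$A^TB=A_J^TB_J+\sum_{j=1}^J\Big[(\tilde A_j-\tilde A_{j-1})^TB_{j-1}+A_j^T(\tilde B_j-\tilde B_{j-1})\Big].$$
With probability at least $0.98$, we have $\|A_J^TB_J\|_2\le K/\ell$, and all four factors in term $j$ have $\nu_{2^j}\le K2^{-j/2}$.

Drop $A_J^TB_J$. In term $j$, replace each product $F^TG$ by $(S_jF)^TS_jG$. Here $S_j$ is an independent matrix from Theorem 2 with $h=2^j$, $\gamma=2^j/(4J\ell)$ and $\beta=2^{-j}/100$. It has $O(J^2\ell^22^{-j})$ rows, and each replacement causes error at most $K/(J\ell)$. The resulting matrix has rank $O(\ell)$, and its total error is $O(1/\ell)$ with probability at least $0.96$.

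It remains to compute this matrix. In the first pass, store
$$\Psi_jA\qquad\text{and}\qquad F_j=S_jA[\Omega_j\ \Omega_{j-1}]$$
for every $j$, together with the analogous measurements for $B$. Write $F'_j$ for the analogue of $F_j$. This takes $O(m2^j+J^2\ell^2)$ numbers at level $j$. These measurements express $S_j\tilde A_j$ and $S_j\tilde A_{j-1}$ as $F_j$ times known matrices, and likewise for $B$.

In the second pass, store $F_j^TS_jB$ and $F_j'^TS_jA$, which take $O(m2^j)$ numbers. Substituting $B_{j-1}=B-\tilde B_{j-1}$ and $A_j=A-\tilde A_j$ shows that every sketched product is now known in factored form. Summing over $j$ gives $O(m\ell+\ell^2J^3)$ measurements. □

## References

[Avron *et al.*, 2014] H. Avron, C. Boutsidis, S. Toledo, and A. Zouzias. Efficient dimensionality reduction for canonical correlation analysis. *SIAM Journal on Scientific Computing*, 2014.

[Boutsidis *et al.*, 2016] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016.

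[Chakrabarti and Regev, 2012] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 2012.

[Charikar, 2002] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[Clarkson and Woodruff, 2009] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[Cohen *et al.*, 2016] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[Daliri *et al.*, 2025] M. Daliri, J. Freire, D. Li, and C. Musco. Matrix product sketching via coordinated sampling. arXiv:2501.17836, 2025.

[Ghashami *et al.*, 2016] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

[Giles, 2008] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

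[Gill and Levit, 1995] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[Hadar and Shayevitz, 2019] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory*, 2019.

[Hadar *et al.*, 2019] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[Hotelling, 1936] H. Hotelling. Relations between two sets of variates. *Biometrika*, 1936.

[Kannan *et al.*, 2014] R. Kannan, S. Vempala, and D. P. Woodruff. Principal component analysis and higher correlations for distributed data. In *COLT*, 2014.

[Latała, 2005] R. Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 2005.

[Liberty, 2013] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

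[Luo *et al.*, 2021] L. Luo, C. Chen, G. Xie, and H. Ye. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. In *AAAI*, 2021.

[Meyer *et al.*, 2021] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

[Mroueh *et al.*, 2017] Y. Mroueh, E. Marcheret, and V. Goel. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*, 2017.

[Ordentlich and Polyanskiy, 2024] O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

[Rahmani *et al.*, 2024] M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation under communication constraints. In *ICML*, 2024.

[Sarlós, 2006] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

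[Vidick, 2012] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago Journal of Theoretical Computer Science*, 2012.

[Woodruff and Zhang, 2018] D. P. Woodruff and Q. Zhang. Distributed statistical estimation of matrix products with applications. In *PODS*, 2018.

[Ye *et al.*, 2016] Q. Ye, L. Luo, and Z. Zhang. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*, 2016.

[Zandieh *et al.*, 2025] A. Zandieh, M. Daliri, and I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. In *AAAI*, 2025.
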